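\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\tg}{\widetilde{g}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sig}{sig}

\title{Small-Step SGD Is a Statistical Query Algorithm\\Unless Its Noise Degenerates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds for statistical query (SQ) algorithms are often read as lower bounds for stochastic gradient descent (SGD), although SGD sees individual samples and can in general emulate any efficient learner. We determine when this reading is justified at small step sizes. Single-sample SGD on an analytic loss, in exact arithmetic and with no injected noise, can be simulated by polynomially many statistical queries for as long as the smallest eigenvalue of its gradient covariance exceeds the step size, up to a factor polynomial in the number of parameters and in logarithms. Below this threshold it can recover parities. The proof is an invariance principle over exponentially long horizons: up to time $T$, a nondegenerate random walk sees only the first $O(\log T)$ moments of its increments, even if they are discrete and the dynamics are unstable. As an unconditional consequence, small-step SGD with dropout needs $2^{\Omega(d)}$ steps to learn parities with the hidden layer of a two-layer network of any polynomial width.
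\end{abstract}

\section{Introduction}
The statistical query model \citep{kearns,blum} has become the usual way to explain why gradient methods fail, for parities \citep{sss}, sparse functions \citep{leap} and single-index models \citep{damian}, among other problems. The justification is that a stochastic gradient is a noisy estimate of an expectation.

However, an SQ oracle errs adversarially, while the noise in SGD is a function of the current sample and may reveal it. On specially built networks, SGD uses this to learn parities, which no efficient SQ algorithm can do \citep{abbesandon,akmss}. Whether SQ lower bounds constrain unmodified SGD under some general regularity condition has remained open. \citet{leap} leave such a correspondence to future work, and \citet{bs} develop a separate framework because it is missing. In this work, we answer the question for small step sizes. We start from the idea of \citet{li} that the law of the increments of a random walk is a free parameter, which may be changed once its low moments are fixed. Moments of a gradient are statistical queries, so an SQ learner can run a walk of its own whose increments have the same moments as those of SGD. We prove that the two walks agree for exponentially many steps while the gradient covariance is nondegenerate, and we show that the required nondegeneracy has the optimal dependence on the step size.

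\section{Background}
Online SGD on a loss $\ell$ with parameters $w\in\R^p$, $p\ge2$, is the random walk
\begin{equation}
w_{t+1}=w_t+\eta\,g(w_t,z_t),\qquad g=-\nabla_w\ell,
\label{eq:sgd}
\end{equation}
where the $z_t$ are i.i.d.\ and independent of $w_0$. Each $z_t$ consists of one data point and any independent randomness of known law used by the algorithm, such as a dropout mask. An SQ algorithm sees no data points. It submits functions of a data point with values in $[-1,1]$, and receives their expectations up to an adversarial error of size $\tau$, the \textit{tolerance}.

Earlier links between the two models change the algorithm. Gradient methods with inexact population gradients are SQ algorithms \citep{fgv}, and so is minibatch SGD when the batch is so large that sampling error is smaller than rounding error \citep{akmss}. Other lower bounds add artificial noise to the gradients, or limit how many weights a step may change \citep{abbesandon,nonuniv,shoshani}. For single samples, these arguments hide each sample at the step where it is used. Eq.~\eqref{eq:sgd} offers no such protection, since two consecutive iterates may determine $z_t$ exactly.

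Direct analyses avoid the SQ model. \citet{bgj} treat spherical SGD with a single hidden direction. The closest work is that of \citet{bs}, who bound the progress of unmodified SGD conditionally on a gradient condition number staying small. Their targets depend on a few directions of a $d$-dimensional input. Their general theorem needs a first layer of width $\widetilde O(\sqrt d)$, and they reach wider two-layer networks through the correlation loss, under which neurons do not interact. Our result is conditional in a similar way, but it covers every width and every target, and it transfers SQ lower bounds in general. It does not contain theirs: they allow larger steps, and their condition number concerns a smaller matrix.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|D^jV\|=\sup_{|e|=1}|\partial_e^jV|$. By Banach's theorem on symmetric forms, this is also the multilinear operator norm. The open $R$-neighborhood of a set $\Omega$ is $\Omega^R$. The letters $c,C,C_0$ denote positive absolute constants.

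\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Nondegeneracy & Conclusion\\
\midrule
Any analytic loss & assumed along the path & SQ simulation (Cor.~\ref{cor:sq})\\
Any analytic loss, parities & assumed on random labels & $2^{\Omega(d)}$ steps (Thm.~\ref{thm:parity})\\
Two layers, logistic loss, dropout & proved & $2^{\Omega(d)}$ steps (Cor.~\ref{cor:net})\\
Two layers, correlation loss & proved for each neuron & $2^{\Omega(d)}$ steps (Cor.~\ref{cor:net})\\
Injected noise above order $\sqrt\eta$ & automatic & SQ simulation (Sec.~\ref{sec:dither})\\
Injected noise below order $\sqrt\eta$ & too weak & parity recovery (Prop.~\ref{prop:sharp})\\
\bottomrule
\end{tabular}
\caption{Results for small step sizes. The last two rows omit logarithms and factors polynomial in $p$.}
\label{tab}
\end{table}

\section{Invariance of Non-Normal Random Walks over Long Horizons}
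\label{sec:inv}
\citet{li} shows that walks whose increments share two conditional moments converge to the same diffusion. Like the diffusion approximations of SGD \citep{lte} and the moment-matching schemes of numerical analysis \citep{kp}, this concerns $O(1/\eta)$ steps. A hardness result must cover every polynomial number of steps, and the usual error bounds grow like $e^{C\eta T}$. Bounds that are uniform in time are known under strong convexity \citep{feng}, and high-order expansions are known when the increments have a density or an absolutely continuous component \citep{km,br}. None of these conditions holds for a network trained on Boolean data. We give a principle that needs none of them.

\subsection{Regular Random Walks}
We measure a walk by the size of its increments, the scale on which they vary, and their conditioning.

\begin{defn}[Regular Random Walks]
\label{def:reg}
The walk \eqref{eq:sgd} is \textbf{$(G,R,\kappa)$-regular} on a Borel set $\Omega\subset\R^p$ if, for every $w\in\Omega^R$,
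\begin{align}
\|D_w^jg(w,z)\|&\le G\,j!\,R^{-j}\quad\text{for all $z$ and all $j\ge0$},\label{eq:smooth}\\
\Cov_z\,g(w,z)&\succeq (G^2/\kappa)\,I.\label{eq:ell}
\end{align}
Its \textbf{normalized step} is $h=\eta G/R$, which we assume is at most $1$.
\end{defn}

By Cauchy's estimate, Eq.~\eqref{eq:smooth} holds when $g$ is holomorphic and bounded by $G$ on complex discs of radius $R$. Taking traces in Eq.~\eqref{eq:ell} gives $p\le\kappa$. The increments may be discrete, and $g$ need not be a gradient. We compare the walk with processes that may have no regularity at all.

\begin{defn}[Surrogates]
A \textbf{surrogate} is a process $\tw_{t+1}=\tw_t+\eta\tg_t$, adapted to a filtration $(\mathcal F_t)$, such that $\tw_0$ has the law of $w_0$ and $|\tg_t|\le G$ whenever $\tw_t\in\Omega^R$. Its \textbf{mismatch below order $K$} is
\[
\mu_t=\mathbf 1\{\tw_t\in\Omega^R\}\max_{1\le j<K}(G\sqrt p)^{-j}\,\big\|\E[\tg_t^{\otimes j}\mid\mathcal F_t]-\E_z\,g(\tw_t,z)^{\otimes j}\big\|_F .
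\]
\end{defn}

\subsection{An Invariance Principle}
For an integer $K\ge2$ and a sufficiently large absolute constant $C_0$, put
\begin{equation}
\theta=C_0\,(Kp)^{3/2}\sqrt{h\kappa}\,\log(e/h),\qquad r=R\sqrt{\frac{h}{K\kappa}}.
\label{eq:theta}
\end{equation}
A \textit{test function} is a measurable $\varphi:\R^p\to[0,1]$ that is $C^K$ on $\Omega^R$ and satisfies $\|D^j\varphi\|\le r^{-j}$ there for $1\le j\le K$. Let $\mathcal E$ be the event that $w_0,\dots,w_T\in\Omega$, and let $\widetilde{\mathcal E}$ be the same event for the surrogate.

\begin{thm}[Long-Horizon Invariance Principle]
\label{thm:main}
Let the walk be $(G,R,\kappa)$-regular on $\Omega$, and let $\theta\le1/2$. For every $T\ge1$, every surrogate and every test function,
\begin{equation}
\E[\varphi(w_T)\mathbf 1_{\mathcal E}]\le\E\,\varphi(\tw_T)+14\,T\theta^K+\sum_{t<T}\E\mu_t .
\label{eq:main}
\end{equation}
The same holds with the roles of $(w,\mathcal E)$ and $(\tw,\widetilde{\mathcal E})$ exchanged. Both inequalities extend to all $\Lambda$-Lipschitz $\varphi:\R^p\to[0,1]$, with the additional error $2\Lambda R\sqrt h$.
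\end{thm}

Applying Eq.~\eqref{eq:main} to $1-\varphi$ gives a two-sided bound, at the cost of $\mathbb P(\mathcal E^c)$. The error is linear in $T$, and each further matched moment extends the horizon by a factor of about $1/\theta$. For fixed $p$ and $\kappa$, two moments suffice for nearly $h^{-3/2}$ steps, and $K=O(\log T)$ covers horizons as long as $\exp(h^{-c})$.

The proof swaps increments one at a time, following \citet{lindeberg}. This requires the expected final value of $\varphi$ to be a smooth function of the current position. Unstable dynamics roughen this function, and discrete noise does not in general restore its derivatives. We show that over about $1/(Kh)$ steps the noise does contract the first $K$ derivatives, provided that one further derivative is controlled. As in the method of \citet{moser}, we regain that derivative by mollifying. A signed kernel makes the cost of doing so only $O(\theta^K)$. Details are in Appendix~\ref{app:proofs}.

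\section{Statistical Query Bounds for SGD}
\label{sec:app}
We now apply Theorem~\ref{thm:main} with different surrogates and sources of noise. Table~\ref{tab} summarizes the results, and Appendix~\ref{app:der} contains their derivations.

\subsection{General Losses}
The first surrogate queries the moments of the gradient at its current position, and draws its step from any law consistent with the answers.

\begin{cor}[SQ Simulation]
\label{cor:sq}
Fix the loss, the law of $w_0$, and $\eta,G,T$. Let $\varepsilon\in(0,1)$ and $K=1+\lceil\log_p(28T/\varepsilon)\rceil$. There is an SQ algorithm that makes at most $28p^2T^2/\varepsilon$ queries of tolerance $\varepsilon/(4T)$ and whose output $\tw_T$ has the following property. For every data distribution and every $\Omega$ on which SGD is $(G,R,\kappa)$-regular with
\begin{equation}
h\kappa\le\frac{c}{p^5K^3\log^2(e/h)},
\label{eq:cond}
\end{equation}
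every test function satisfies $\E[\varphi(w_T)\mathbf 1_{\mathcal E}]\le\E\,\varphi(\tw_T)+\varepsilon$. For $\Lambda$-Lipschitz $\varphi:\R^p\to[0,1]$, the error is $\varepsilon+2\Lambda R\sqrt h$.
\end{cor}

Both $\Omega$ and $\varphi$ may depend on the unknown distribution, so $\varphi$ may be a smooth measure of accuracy on it. Thus SGD can outperform SQ algorithms only on runs that approach a point where the loss is badly scaled or the gradient covariance is nearly singular.

\subsection{Parities}
The second surrogate is SGD on random labels. Let $d\ge2$, let $x$ be uniform on $\{\pm1\}^d$, and let $\chi_S(x)=\prod_{i\in S}x_i$. Draw $S$ uniformly from a family of $M$ subsets of $[d]$, independently of $w_0$, and train on the labels $y=\chi_S(x)$. By \textit{random labels} we mean that $y$ is instead an independent uniform sign. Given a predictor $F_w(x)\in[-1,1]$, write $c_S(w)=\E_x[\chi_S(x)F_w(x)]$.

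\begin{thm}[Parities]
\label{thm:parity}
Suppose that on $\Omega^R$, Eq.~\eqref{eq:smooth} holds for both labels and $\|D_w^jF_w(x)\|\le j!R^{-j}$ for all $j$. Suppose that under random labels, Eq.~\eqref{eq:ell} holds on $\Omega$ and SGD stays in $\Omega$ up to time $T$ with probability at least $1-\delta$. If $h\le c(\kappa d)^{-5}$, then SGD on the true labels satisfies
\[
\E\,c_S(w_T)^2\le\delta+\frac{30\,\kappa T}{\sqrt M}.
\]
\end{thm}

The hypotheses do not involve $S$. When $\delta$ is small, constant correlation with a $k$-parity takes $\Omega\big(\binom dk^{1/2}/\kappa\big)$ steps. This is $2^{\Omega(d)}$ for $k=\lfloor d/2\rfloor$ and polynomial $\kappa$.

\subsection{Two-Layer Networks}
In the next two cases the hypotheses can be verified. Let $\bar x=(x,1)$, let $\sigma(t)=t+\log(1+e^t)$ be a leaky softplus, fix signs $a_1,\dots,a_m$, and train the $m(d+1)$ hidden weights and biases of
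\[
f_w(x,\beta)=\sum_{i=1}^m a_i\,\beta_i\,\sigma(\langle w^{(i)},\bar x\rangle).
\]

\begin{cor}
\label{cor:net}
\emph{(a)} Use the logistic loss $\log(1+e^{-yf})$ and dropout, with $\beta$ uniform on $\{0,1\}^m$. Let $F_w(x)=\tanh\big(\frac12f_w(x,\frac12\mathbf 1)\big)$ be the predicted mean label at test time. For every initialization and every $\eta\le c(md)^{-11}$,
\[
\E\,c_S(w_T)^2\le C\,md\,T/\sqrt M .
\]
\emph{(b)} Use the correlation loss $-yf$ and no dropout, so that $\beta=\mathbf 1$. If $|w_0^{(i)}|\le d$ for all $i$ and $\eta\le c\,d^{-11}$, then
\[
\E\,\big|\E_x[\chi_S(x)f_{w_T}(x,\mathbf 1)]\big|\le C\,m\,d^2\,T^{3/2}M^{-1/4}.
\]
\end{cor}

In part (a) the neurons interact through the loss, all training randomness is discrete, and the weights are kept to infinite precision.

\subsection{Injected Noise}
\label{sec:dither}
Finally, suppose that only Eq.~\eqref{eq:smooth} holds. Replace $g$ by $g+s\xi$, where $\xi$ is uniform on $\{\pm1\}^p$ and $s\le G/\sqrt p$. The new walk is $(2G,R,4G^2/s^2)$-regular, so Corollary~\ref{cor:sq} applies once
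\begin{equation}
s\ge C\,G\sqrt h\;p^{5/2}K^{3/2}\log(e/h).
\label{eq:dither}
\end{equation}
As $\eta\to0$ this noise is negligible next to a single gradient, and it does not hide any individual step.

\section{Sharpness}
Eq.~\eqref{eq:cond} allows $\kappa$ to be of order $1/\eta$, and Eq.~\eqref{eq:dither} allows $s$ to be of order $\sqrt\eta$. Neither power of $\eta$ can be improved. Our example isolates samples by rare events, an idea due to \citet{akmss}, and then amplifies them with a smooth instability.

\begin{prop}
\label{prop:sharp}
Let $d\ge2$, $\eta\le1/(20(d+5))$ and $T=\lceil10\eta^{-1}\log(1/\eta)\rceil$. There is a loss with $p=O(d^3\log^3(1/\eta))$ parameters for which SGD from $w_0=0$, with injected noise $s=10^{-3}/\sqrt{pT}$, has the following properties. It is regular on $\R^p$, with $R=1/2$, $h=6\eta\sqrt p$ and $h\kappa=O(p^3)$. Moreover, there are sets $A_S\subset\R^p$ at pairwise distance at least $1/2$ such that, for every $S$, training on $\chi_S$ gives $w_T\in A_S$ with probability at least $3/4$.
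\end{prop}

Take $\eta=d^{-B}$ for any constant $B\ge4$, and let $\varphi=(1-4\operatorname{dist}(\cdot,A_S))_+$. If the conclusion of Corollary~\ref{cor:sq} held for this walk, then for large $d$ an SQ algorithm would identify $S$ with probability at least $1/2$, using polynomially many queries of inverse polynomial tolerance. This is impossible \citep{kearns,blum}. The randomness in the example can be read from additional irrelevant input coordinates, so the obstruction also applies to SGD with no injected noise. The threshold for SQ simulation is therefore $h\kappa=1$, up to logarithms and factors polynomial in $p$.

\section{Conclusion and Limitations}
We showed that the freedom to change the law of the increments persists over exponentially long horizons, if logarithmically many moments are preserved. This places small-step SGD within the SQ model until its gradient covariance degenerates to the order of the step size.

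The step size must be polynomially small in $p$, and the powers of $p$ in our positive and negative results do not match. We assume bounded analytic gradients, which excludes ReLU. The simulation is efficient in queries, and we make no claim about its running time. Finally, we have not proved that the covariance stays nondegenerate for general networks. It becomes singular when neurons merge without dropout, or when trained outer weights vanish. An unconditional parity lower bound for those networks remains open.

\appendix

\section{Derivations}
\label{app:der}

\subsection{The SQ Simulation}
\begin{proof}[Proof of Corollary~\ref{cor:sq}]
Let $\tau=\varepsilon/(4T)$, and let $\hat g$ be the projection of $g/G$ onto the unit ball. At $\tw_t$, query every monomial of degree $1,\dots,K-1$ in the coordinates of $\hat g(\tw_t,z)$, averaging over the algorithm's own randomness inside the query. Choose a law on the unit ball whose moments are within $\tau$ of all the answers. One exists, because the true law of $\hat g$ qualifies. Draw $\tg_t/G$ from it.

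On $\Omega^R$ we have $\hat g=g/G$, so $\mu_t\le2\tau$. Eq.~\eqref{eq:cond} gives $\theta\le1/p$. The error in Theorem~\ref{thm:main} is then at most $14Tp^{-K}+2T\tau\le\varepsilon$. The number of queries is at most $Tp^K\le28p^2T^2/\varepsilon$.
\end{proof}

\subsection{Parities and Random Labels}
\begin{proof}[Proof of Theorem~\ref{thm:parity}]
We may assume that $\Omega$ is nonempty, so $p\le\kappa$. Subscripts $S$ and $0$ denote true and random labels. For $w\in\Omega^R$ let
\[
\Delta_j(S,w)=G^{-j}\big(\E_S\,g(w,z)^{\otimes j}-\E_0\,g(w,z)^{\otimes j}\big).
\]
Any function $\psi(x,y)$ satisfies $\E_S\psi-\E_0\psi=\E_x\big[\chi_S(x)\,\tfrac12(\psi(x,1)-\psi(x,-1))\big]$. Bessel's inequality, applied to each entry, therefore gives
\begin{equation}
\frac1M\sum_S\|\Delta_j(S,w)\|_F^2\le\frac1M,\qquad\text{and likewise}\qquad\frac1M\sum_Sc_S(w)^2\le\frac1M .
\label{eq:bessel}
\end{equation}
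The second bound holds for every $w\in\R^p$.

Let $\Omega_S=\{w\in\Omega:\Cov_Sg\succeq G^2I/(2\kappa)\}$. For a unit vector $e$, the standard deviation of $\langle e,g(w,z)\rangle$ is $(G/R)$-Lipschitz on each ball contained in $\Omega^R$. Hence SGD on $\chi_S$ is $(G,R',8\kappa)$-regular on $\Omega_S$, where $R'=R/\sqrt{8\kappa}$. Its normalized step is $h'=h\sqrt{8\kappa}$. With $K=d$, the corresponding $\theta$ satisfies
\[
\theta^2\le C\,d^3\kappa^{9/2}\,h\log^2(e/h)\le1/4
\]
if $c$ is small. The function $\varphi=1-c_S^2$ has $\|D^j\varphi\|\le(j+1)!R^{-j}\le((K+1)/R)^j$. It is a test function, because $r\le R\sqrt{h'}\le R/(K+1)$.

Take the surrogate to be SGD on random labels, which is independent of $S$. We now average over $S$ as well. Eq.~\eqref{eq:bessel} gives $\E\,c_S(\tw_T)^2\le1/M$ and $\E\mu_t^2\le\sum_{j\ge1}p^{-j}/M\le1/M$. Also
\[
G^{-2}\|\Cov_Sg-\Cov_0g\|\le\|\Delta_2\|_F+2|\Delta_1|,
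\]
and the right side has mean at most $3/\sqrt M$. By Markov's inequality, a fixed $w\in\Omega$ lies outside $\Omega_S$ with probability at most $6\kappa/\sqrt M$. So the surrogate leaves $\Omega_S$ with probability at most $\delta+6\kappa(T+1)/\sqrt M$. The exchanged form of Theorem~\ref{thm:main} now yields
\[
\E\,c_S(w_T)^2\le\frac1M+\delta+\frac{6\kappa(T+1)}{\sqrt M}+14\,T2^{-d}+\frac T{\sqrt M}.
\]
Since $M\le2^d$, the claim follows.
\end{proof}

\subsection{Two-Layer Networks}
\begin{proof}[Proof of Corollary~\ref{cor:net}]
Let $\sig(t)=1/(1+e^{-t})$. On the strip $|\mathrm{Im}\,t|\le\pi/2$ we have $|\sig(t)|\le1$, $|\sigma'(t)|\le2$ and $|\tanh(t/2)|\le1$. On the real line, $\sigma'\ge1$.

(a) Let $p=m(d+1)$, $G=2\sqrt p$, $R=1/(2\sqrt p)$ and $\Omega=\R^p$. Here $g=y\sig(-yf)\nabla f$. Move $w$ to $w+te$, where $e$ is a real unit vector and $t$ is complex with $|t|\le R$. Every preactivation moves by at most $1/2$, so $|\nabla f|\le G$ and $f$ moves by at most $1$. Thus $|g|\le G$ and $|F|\le1$ on this disc, and Cauchy's estimate gives the derivative bounds for $g$ and $F$.

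Given $x$ and $\beta$, the values of $g$ at $y=1$ and $y=-1$ differ by $\nabla f$. Under random labels, therefore,
\[
\operatorname{Var}\langle e,g\rangle\ge\tfrac14\E\langle e,\nabla f\rangle^2\ge\tfrac14\E_x\operatorname{Var}_\beta\langle e,\nabla f\rangle\ge\tfrac1{16}\sum_i\E\langle e^{(i)},\bar x\rangle^2=\tfrac1{16}.
\]
Theorem~\ref{thm:parity} applies with $\kappa=64p$, $h=4p\eta$ and $\delta=0$.

(b) Each neuron follows its own walk, with $g=a_iy\,\sigma'(\langle w,\bar x\rangle)\bar x$ in dimension $p=d+1$. Take $G$ and $R$ as above for this $p$. Under random labels $\Cov g\succeq I$, so $\kappa=4p$. The walk stays in the closed ball $\Omega$ of radius $d+T$ up to time $T$. On the complex discs of radius $R$ around points of $\Omega^R$ we have $|\sigma(\langle w,\bar x\rangle)|\le B:=Cd^{3/2}T$. Apply Theorem~\ref{thm:parity} to $F_w(x)=\sigma(\langle w,\bar x\rangle)/B$, clipped to $[-1,1]$ outside $\Omega^R$. Each neuron then has expected absolute correlation at most $B(120pT/\sqrt M)^{1/2}$ with $\chi_S$. Summing over neurons gives the claim.
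\end{proof}

\subsection{The Example at the Threshold}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $q=20(d+5)\eta$, $N=\lceil10(qT)^2\rceil$ and $L=\lceil\log_2(40N(d+1))\rceil$. The parameter vector has $N$ blocks. Each block holds $L$ copies of each of $d+1$ entries, so $p=NL(d+1)$. At each step, with probability $q$, one uniformly chosen block is \textit{hit}. Let $H(z)\in\R^p$ contain $L$ copies of $(x,y)$ in that block and zeros elsewhere, with $H(z)=0$ if there is no hit. Take
\[
\ell(w,z)=-\sum_{j=1}^p\log\cosh w_j-\langle w,H(z)\rangle .
\]
With the injected noise, $g=\tanh(w)+H(z)+s\xi$. This walk is $(3\sqrt p,\,1/2,\,9p/s^2)$-regular on $\R^p$, which gives the stated values of $h$ and $h\kappa$.

Call a block \textit{readable} if, for each entry, all $L$ copies are nonzero and have the same sign. A readable block displays a pair $(x,y)$. Call it \textit{strong} if in addition all its coordinates have magnitude at least $1/2$. Let $A_S$ be the set of $w$ for which every readable block agrees with $\chi_S$, and no other parity agrees with all strong blocks. If $w\in A_S$, $w'\in A_{S'}$ and $|w-w'|<1/2$, then the strong blocks of $w$ are readable in $w'$ and display the same pairs. Hence $S=S'$.

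We exclude the following events.
\begin{enumerate}
\item There are fewer than $d+5$ hits in the first $\lfloor1/\eta\rfloor$ steps. The mean is at least $10(d+5)$, so Chebyshev's inequality bounds the probability by $0.02$.
\item The inputs of the first $d+5$ hits fail to determine the parity. This has probability at most $2^d2^{-(d+5)}=1/32$.
\item Some block is hit twice. This has probability at most $(qT)^2/(2N)\le0.05$.
\item In some coordinate, the accumulated noise $B_t=\eta s\sum_{u<t}\xi_u$ exceeds $\eta/100$ in magnitude by time $T$. Kolmogorov's inequality bounds the probability by $10^4s^2Tp=0.01$.
\item A block with no hits is readable, or a block with one hit displays a pair other than the one it received.
\end{enumerate}
For the last event, condition on the hits and the samples, so that the coordinates are independent. The map $u\mapsto u+\eta\tanh u$ is odd and increasing. So a coordinate with no hits has a symmetric law, and by monotone coupling a coordinate with one hit ends with the wrong sign with probability at most $1/2$. The event thus has probability at most $2N(d+1)2^{-L}\le0.05$. The five probabilities sum to less than $1/4$.

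It remains to show that, outside these events, every block hit in the first $\lfloor1/\eta\rfloor$ steps ends strong. Take one of its coordinates $u_t$, assume that it receives $+1$, and put $v_t=u_t-B_t$. Away from the hit, $v_{t+1}=v_t+\eta\tanh(v_t+B_t)$. Without the hit we would have $|v_t|\le((1+\eta)^t-1)\eta/100\le0.02\eta$ for $t\le1/\eta$. Hence $v\ge0.98\eta$ just after it. From then on $v_t+B_t\ge0.98v_t$, so
\[
v_{t+1}\ge v_t+\tfrac\eta2\min(v_t,1).
\]
Therefore $v$ reaches $1$ within $\lceil4\eta^{-1}\log(2/\eta)\rceil$ further steps and does not decrease. This gives $u_T\ge1/2$, and so $w_T\in A_S$.
\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{Scales}
Dividing $w$ by $R$ and $g$ by $G$, we may assume that $G=R=1$ and that the step size is $h$. We may also assume that $\Omega$ is nonempty and that $14T\theta^K\le1$, since otherwise there is nothing to prove. Set $\alpha=1/20$ and
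\[
b=\Big\lfloor\frac{\alpha}{Kh}\Big\rfloor,\qquad r_0=\alpha h\sqrt{\frac b\kappa},\qquad\rho=320\,hp\log(e/h),\qquad\Lambda_0=5(K+1)\sqrt p .
\]
Here $b$ is the length of a window, $r_0$ is the scale on which the noise smooths during a window, and $\rho$ is the scale of the mollifier. The walk moves at most $bh\le1/40$ in a window.

Recall that $\theta\le1/2$ and $p\le\kappa$. If $C_0$ is large, then $b\ge\alpha/(2Kh)$, and so $\alpha^{3/2}r/\sqrt2\le r_0\le r$. Substituting into Eq.~\eqref{eq:theta} gives
\begin{equation}
Kr_0\Lambda_0\le10K^{3/2}\sqrt h\le\alpha,\qquad\frac{e\rho\sqrt{p+K}}{r_0}\le\theta .
\label{eq:scales}
\end{equation}
In particular $Kr_0\le1/2$, $\rho\le r_0$ and $hp/r_0\le\theta/320$. We write
\[
PV(w)=\E_zV(w+hg(w,z)),\qquad[V]_w=\max_{1\le j\le K}r_0^j\|D^jV(w)\|,\qquad[V]=\sup_{w\in\R^p}[V]_w .
\]

\subsection{Main Result}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
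We use three lemmas, which are proved afterwards. The first says that differentiation nearly commutes with one window of the walk.

\begin{lem}
\label{lem:prop}
Let $V$ be bounded and $C^K$, let $w\in\Omega^{3/4}$, and let $0\le u\le b$. Then $[P^uV]_w\le e^{2\alpha}[V]$, and for all unit vectors $e$ and $1\le j\le K$,
\[
r_0^j\,\big|\partial_e^jP^uV(w)-P^u\partial_e^jV(w)\big|\le3\alpha[V].
\]
\end{lem}

The second is an approximate integration by parts, valid without a density.

\begin{lem}
\label{lem:ibp}
Let $F$ be bounded with bounded first and second derivatives. For $w\in\Omega^{1/2}$ and every unit vector $e$,
\[
|P^b\partial_eF(w)|\le\frac{2\alpha}{r_0}\|F\|_\infty+\alpha\rho\,\|D^2F\|_\infty .
\]
\end{lem}

The third provides the mollifier and a cutoff.

\begin{lem}
\label{lem:moll}
\emph{(a)} There is a linear operator $Q$ such that, for every bounded $C^K$ function $U$ with $[U]\le2$, the function $QU$ is smooth and
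\[
[QU]\le6,\qquad r_0^K\rho\,\|D^{K+1}QU\|_\infty\le6,\qquad\|QU-U\|_\infty\le6\theta^K .
\]
\emph{(b)} There is a $C^K$ function $\zeta:\R^p\to[0,1]$, equal to $1$ on $\Omega$ and with support contained in $\Omega^{1/2}$, such that for every $W$ that is $C^K$ near $w$,
\[
[\zeta W]_w\le[W]_w+(e^\alpha-1)\max\big(|W(w)|,[W]_w\big).
\]
\end{lem}

\textbf{Step 1: smooth approximate value functions.} Choose times $0=t_0<t_1<\dots<t_n=T$ with $t_1\le b$ and all later gaps equal to $b$. Define, backwards in $i$,
\[
U_n=\zeta\varphi,\qquad V_i=QU_{i+1},\qquad U_i=\zeta\,P^{t_{i+1}-t_i}V_i .
\]
We claim that for $1\le i\le n$,
\begin{equation}
[U_i]\le2\qquad\text{and}\qquad\|U_i\|_\infty\le1+6(n-i)\theta^K .
\label{eq:ind}
\end{equation}
For $i=n$ this follows from $r_0\le r$ and Lemma~\ref{lem:moll}(b). Suppose that it holds for $i+1$, where $i\ge1$. By Lemma~\ref{lem:moll}(a), $\|V_i\|_\infty\le1+6(n-i)\theta^K\le2$, which gives the second bound for $U_i$.

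For the first, fix $1\le j\le K$ and a unit vector $e$, and put $F=\partial_e^{j-1}V_i$. Then $\|F\|_\infty\le6r_0^{1-j}$. Also $\|D^2F\|_\infty\le6r_0^{-j}/\rho$. For $j<K$ this uses $\rho\le r_0$, and for $j=K$ it is the extra derivative supplied by $Q$. Lemmas~\ref{lem:prop} and~\ref{lem:ibp} give, for $w\in\Omega^{1/2}$,
\[
r_0^j\,|\partial_e^jP^bV_i(w)|\le18\alpha+12\alpha+6\alpha=1.8 .
\]
By Lemma~\ref{lem:moll}(b), $[U_i]\le1.8+2(e^\alpha-1)<2$. This proves Eq.~\eqref{eq:ind}. In particular, $[V_i]\le6$ and $\|V_i-U_{i+1}\|_\infty\le6\theta^K$ for all $0\le i<n$.

\textbf{Step 2: swapping increments.} Take any surrogate, and let $\Pi_i=\prod_{l<i}\zeta(\tw_{t_l})$. For $t_i\le t<t_{i+1}$, put $W_t=P^{t_{i+1}-t-1}V_i$. By the definition of $U_i$,
\begin{align*}
\Pi_{i+1}U_{i+1}(\tw_{t_{i+1}})-\Pi_iU_i(\tw_{t_i})
={}&\Pi_{i+1}\,(U_{i+1}-V_i)(\tw_{t_{i+1}})\\
&+\Pi_{i+1}\sum_{t=t_i}^{t_{i+1}-1}\big(W_t(\tw_{t+1})-PW_t(\tw_t)\big).
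\end{align*}
The first term is at most $6\theta^K$ in magnitude. The factor $\Pi_{i+1}$ is $\mathcal F_{t_i}$-measurable. If it is nonzero, then $\tw_{t_i}\in\Omega^{1/2}$, and throughout the window the ball of radius $h$ around $\tw_t$ lies in $\Omega^{3/4}$. On that ball, $[W_t]_w\le6e^{2\alpha}\le7$ by Lemma~\ref{lem:prop}.

Expand $W_t$ around $\tw_t$ to order $K-1$, once for each law of the increment. Since $\|D^jW_t\|_F\le p^{j/2}\|D^jW_t\|$,
\[
\big|\E[W_t(\tw_{t+1})\mid\mathcal F_t]-PW_t(\tw_t)\big|\le7\mu_t\sum_{j=1}^{K-1}\frac{(hp/r_0)^j}{j!}+\frac{14(h/r_0)^K}{K!}\le\mu_t+\theta^K .
\]
Summing over the $n\le T$ windows, we obtain
\begin{equation}
\Big|\E\Big[\varphi(\tw_T)\prod_{l=0}^n\zeta(\tw_{t_l})\Big]-\E\,U_0(w_0)\Big|\le7T\theta^K+\sum_{t<T}\E\mu_t .
\label{eq:killed}
\end{equation}

\textbf{Step 3: conclusion.} The walk is a surrogate for itself with zero mismatch, so it also satisfies Eq.~\eqref{eq:killed}. Hence the weighted expectations for $w$ and $\tw$ differ by at most $14T\theta^K+\sum_t\E\mu_t$. The product of cutoffs lies in $[0,1]$ and equals $1$ on paths that stay in $\Omega$. This proves both inequalities for test functions.

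If $\varphi$ is $\Lambda$-Lipschitz, convolve it with $\mathcal N(0,Kr^2I)$. The $j$-th derivative of the result is at most $\sqrt{j!}\,(\sqrt Kr)^{-j}\le r^{-j}$ for $j\le K$, so it is a test function. It differs from $\varphi$ by at most $\Lambda r\sqrt{Kp}\le\Lambda R\sqrt h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prop}]
Consider first one step from $w\in\Omega^1$. Fix $z$ and let $X(t)=w+te+hg(w+te,z)$. By Eq.~\eqref{eq:smooth}, the Taylor coefficients of $X(t)-X(0)-te$ are bounded in norm by those of $ht/(1-t)$. Expand the $j$-th derivative of $V(X(t))$ at $0$ by Fa\`a di Bruno's formula, splitting each factor $X'(0)$ into $e$ and $X'(0)-e$. Write $\langle t^l\rangle$ for the coefficient of $t^l$ in a power series. After multiplication by $r_0^j$, the bounds on the terms sum to $[V]_{X(0)}$ times
\[
\sum_{i=1}^j\frac{j!}{i!}\,r_0^{j-i}\,\langle t^{j-i}\rangle\Big(1+\frac h{1-t}\Big)^i\le\sum_{l\ge0}(Kr_0)^l\,\langle t^l\rangle\Big(1+\frac h{1-t}\Big)^K\le(1+2h)^K .
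\]
The term $\partial_e^jV(X(0))$ contributes exactly $1$ to this sum. Removing it and averaging over $z$,
\[
r_0^j\,\big|\partial_e^jPV(w)-P\partial_e^jV(w)\big|\le(e^{2Kh}-1)\,\E_z[V]_{X(0)},\qquad[PV]_w\le e^{2Kh}\,\E_z[V]_{X(0)} .
\]
From $\Omega^{3/4}$ the walk stays in $\Omega^1$ for $b$ steps, so we may iterate the second bound. For the commutator, use
\[
\partial_e^jP^u-P^u\partial_e^j=\sum_{v<u}P^v(\partial_e^jP-P\partial_e^j)P^{u-1-v}.
\]
The resulting geometric sum is at most $(e^{2Khu}-1)[V]\le(e^{2\alpha}-1)[V]\le3\alpha[V]$.
\end{proof}

For Lemma~\ref{lem:ibp} we need a central limit theorem whose error does not depend on the conditioning of the covariance. Bounds of this kind are due to \citet{zaitsev} and \citet{zhai}. We include a short proof of the version we use, based on the log-determinant potential of \citet{laiwei}.

\begin{lem}
\label{lem:clt}
Let $\xi_1,\dots,\xi_b\in\R^p$ be independent and centered, with $|\xi_i|\le\tau$. Let $Y$ be a centered Gaussian vector with the covariance of $\sum_i\xi_i$. For every $1$-Lipschitz $f$,
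\[
\Big|\E f\Big(\sum_i\xi_i\Big)-\E f(Y)\Big|\le2\tau\sqrt p+\tau p\log(1+b).
\]
\end{lem}

\begin{proof}
Add an independent $\mathcal N(0,\tau^2I)$ vector to both sides, at a total cost of $2\tau\sqrt p$. Let $\Sigma_i=\Cov\xi_i$ and $\Gamma_i=\tau^2I+\sum_{l\le i}\Sigma_l$. Replace $\xi_1,\xi_2,\dots$ in order by independent $Y_i\sim\mathcal N(0,\Sigma_i)$. At the $i$-th replacement, $f$ is convolved with $\mathcal N(0,\Gamma_{i-1})$. Call the result $f_i$. Put one derivative on $f$ and two on the Gaussian density. Since $\E|Z^2-1|\le1$ for a standard normal $Z$,
\[
|D^3f_i[v,v,v]|\le|v|\;v^\top\Gamma_{i-1}^{-1}v .
\]
The expectation of the right side is at most $\tau\tr(\Gamma_{i-1}^{-1}\Sigma_i)$ for $v=\xi_i$. By Cauchy--Schwarz it is at most $\sqrt3$ times this for $v=Y_i$. The first two moments agree, so the replacement costs at most $\frac\tau2\tr(\Gamma_{i-1}^{-1}\Sigma_i)$. The eigenvalues of $\Gamma_{i-1}^{-1}\Sigma_i$ lie in $[0,1]$, where $x\le2\log(1+x)$. The total cost is thus at most $\tau\log(\det\Gamma_b/\det\Gamma_0)\le\tau p\log(1+b)$.
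\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ibp}]
Let $\bar g=\E_zg$. Let $X_u$ be the walk started at $w$, and let $x_{u+1}=x_u+h\bar g(x_u)$ with $x_0=w$. For $u\le b$, both stay in the closed ball of radius $bh$ around $w$, which lies in $\Omega^1$. The difference $\delta_u=X_u-x_u$ satisfies $\E|\delta_{u+1}|^2\le(1+h)^2\E|\delta_u|^2+h^2$. Hence $\E|\delta_u|^2\le2h^2b\le h$.

Put $\xi_u=g(x_u,z_u)-\bar g(x_u)$. These vectors are independent and centered, and
\[
\delta_{u+1}=(I+hD\bar g(x_u))\,\delta_u+h\,(\xi_u+q_u+n_u).
\]
Here $q_u$ is the Taylor remainder of $\bar g$, so $|q_u|\le|\delta_u|^2$. The martingale difference $n_u$ is $g(X_u,z_u)-g(x_u,z_u)$ minus its conditional mean, so $\E|n_u|^2\le\E|\delta_u|^2$. Unrolling the recursion,
\[
X_b=x_b+h\sum_{u<b}J_u\xi_u+h\sum_{u<b}J_u(q_u+n_u),
\]
where the matrices $J_u$ are deterministic and have singular values in $[1/2,2]$. The last term has expected norm at most $2h^2b+2h\sqrt{bh}\le4h$.

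The vectors $hJ_u\xi_u$ have norm at most $4h$. By Eq.~\eqref{eq:ell}, their sum has covariance $\Gamma\succeq h^2b\,I/(4\kappa)$. Let $Y\sim\mathcal N(0,\Gamma)$. Lemma~\ref{lem:clt} gives
\[
\big|\E\,\partial_eF(X_b)-\E\,\partial_eF(x_b+Y)\big|\le16\,hp\log(e/h)\,\|D^2F\|_\infty=\alpha\rho\,\|D^2F\|_\infty .
\]
Finally, Gaussian integration by parts gives
\[
|\E\,\partial_eF(x_b+Y)|\le\|F\|_\infty\sqrt{e^\top\Gamma^{-1}e}\le\frac{2\alpha}{r_0}\|F\|_\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moll}]
(a) We apply Richardson extrapolation to Gaussian smoothing. By the extremal property of Chebyshev polynomials, every polynomial $q$ of degree at most $K/2$ satisfies
\[
|q(0)|\le\Big(\frac{K+1}{K-1}\Big)^{K/2}\sup_{[1,K^2]}|q|\le3\sup_{[1,K^2]}|q| .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[1,K^2]$, of total variation at most $3$, with $\int q\,d\nu=q(0)$ for all such $q$. For $Z\sim\mathcal N(0,I_p)$ define
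\[
QU(w)=\int\E\,U(w+\rho\sqrt t\,Z)\,\nu(dt).
\]
Then $[QU]\le3[U]$. Putting one derivative on the Gaussian density, whose variance is at least $\rho^2$, gives $\|D^{K+1}QU\|_\infty\le3\|D^KU\|_\infty/\rho$.

Next expand $U$ around $w$ to order $K-1$. Terms of odd degree have mean zero. The term of degree $2l$ has mean proportional to $t^l$, which $\nu$ annihilates for $l\ge1$. Using $\E|Z|^K\le(p+K)^{K/2}$ and Eq.~\eqref{eq:scales},
\[
\|QU-U\|_\infty\le3\cdot\frac{2}{r_0^K}\cdot\frac{(K\rho)^K\,\E|Z|^K}{K!}\le6\Big(\frac{e\rho\sqrt{p+K}}{r_0}\Big)^K\le6\theta^K .
\]

(b) Let $\zeta$ be the indicator of $\Omega^{1/5}$ convolved with $K+1$ copies of the uniform law on the ball of radius $1/(5(K+1))$. It equals $1$ on $\Omega$ and vanishes outside $\Omega^{2/5}$. For a ball of radius $a$, the derivative of the uniform law in a unit direction $e$ is a signed measure of total variation $(p/a)\,\E|\langle e,\omega\rangle|\le\sqrt p/a$, where $\omega$ is uniform on the unit sphere. Placing each derivative on a different factor shows that $\zeta$ is $C^K$ with $\|D^j\zeta\|\le\Lambda_0^j$. Leibniz's rule now gives
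\[
[\zeta W]_w\le[W]_w+\big((1+r_0\Lambda_0)^K-1\big)\max\big(|W(w)|,[W]_w\big),
\]
and $(1+r_0\Lambda_0)^K\le e^\alpha$ by Eq.~\eqref{eq:scales}.
\end{proof}

\end{document}
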